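# Fastest convergence of opinion dynamics over all assignments of interaction types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed networks with the same interaction strengths can converge at very different rates, depending on who trusts whom. For large random networks, Yao and Li computed the rate produced by a random mixture of interaction types. However, random signs can be very slow on other networks, and the best rate attainable on a given network is not understood. In this paper, we study this optimal rate. First, we prove that every real square matrix $A$ has a signing with unchanged diagonal and spectral radius at most $C\sqrt{\rho(A\circ A)}$, where $C$ is an absolute constant. No symmetry, regularity or bound on column sums is assumed. Second, we deduce that if everyone listens to at least $k$ others with comparable strengths, then some assignment of trust and mistrust has rate at least $\frac12\log k-O(1)$, for every population size and topology. Third, we prove that on dense random networks no assignment beats the random mixture by more than an additive constant, so the guarantee is sharp up to such a constant. Finally, we give networks on which mixing $(+/-)$ with $(+/+)$ and $(-/-)$ interactions doubles the attainable rate.

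## I. Introduction

In the DeGroot model, individuals repeatedly replace their opinions by weighted averages [1]. The Altafini model adds mistrust: the opinion of a mistrusted neighbor enters the average with its sign reversed [2]. In both models, the eigenvalues of the influence matrix $W$ determine the convergence rate. Optimizing this rate over the weights is a classical problem [3].

Yao and Li [4] studied how the rate depends on the interaction types, that is, on the signs of the pairs $(W_{ij},W_{ji})$. On a dense random network of $n$ individuals with independent random signs, their formula gives the rate $\frac12\log n+O(1)$. Their Example 1 consists of three four-person networks with identical strengths, different types and different rates. It suggests a question that, to our knowledge, has not been considered: *with the strengths fixed, how fast can a choice of interaction types make the opinions converge?*

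Two lines of work bear on this question. The first concerns random signs. Alt, Erdős and Krüger [5] showed that a random matrix with independent centered entries of comparable variances has spectral radius close to the square root of that of its variance matrix. Han [6] treated general variances. For random signs on a digraph with $n$ vertices and at most $k$ entries in each row, his bounds give spectral radius at most $\sqrt k+O(\sqrt{\log n})$. This says nothing when $n$ is very large compared with $k$.

The second line, started by Bilu and Linial [7], constructs signings of small operator norm. The theorem of Marcus, Spielman and Srivastava [8] gives norm at most $2\sqrt k$ for a zero-one matrix with at most $k$ ones in each row *and each column*. Recent results for symmetric signings [9, 10] give norm below $\sqrt{5(k-1)}$ for graphs of maximum degree $k\ge3$.

Neither line answers the question. An influence matrix is normalized only along its rows, and one individual may be heard by arbitrarily many others. Example 1 below shows that random signs, and also spectral norms after any diagonal rescaling, can then give almost nothing. Three problems arise: a). What rate can be guaranteed on every network? b). Can a designed assignment be much faster than the random mixture in the setting of [4]? c). Is it necessary to mix different types? Our contributions are as follows.

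- Theorem 1 gives every real square matrix a signing of spectral radius $O(\sqrt{\rho(A\circ A)})$. For digraphs this is $O(\sqrt k)$, with neither the dependence on $n$ in [6] nor the column assumption in [8]. Corollary 1 gives the resulting convergence rates.
- Theorem 2 shows that the optimal rate on the random networks of [4] is $\frac12\log n+O(1)$.
- Example 2 gives networks whose optimal rate is $\log k+O(1)$. On these networks, sign-symmetric types alone, or $(+/-)$ alone, give at most $\frac12\log k+o(1)$.

Section II contains the model and the tools, and Section III formulates the problem. Section IV proves the main results, Section V gives examples, and Section VI concludes. Table I lists the notation.

**Table I. Notations**

| Symbols | Definitions |
|---|---|
| $\rho(A)$ | spectral radius of $A$ |
| $A\circ B$ | entrywise product |
| $\operatorname{diag}_j(a_j)$ | diagonal matrix with entries $a_j$ |
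| $e_j$, $\mathbf 1$ | coordinate vector, all-ones vector |
| $\lvert v\rvert$, $\lvert v\rvert_1$ | Euclidean and $\ell^1$ norms of a vector |
| $\log$ | natural logarithm |

## II. Preliminaries

### A. Model formulation

Let $S$ be a real $n\times n$ matrix with zero diagonal. Individual $i$ *listens to* $j$ if $S_{ij}\neq0$. The *strength* of this interaction is $|S_{ij}|$, and its sign indicates trust or mistrust. For a self-confidence level $d>0$, the model of [4] is

$$
x(\ell+1)=Wx(\ell),\qquad W=\operatorname{diag}_i\Big(d+\sum_j|S_{ij}|\Big)^{-1}(dI+S). \tag{1}
$$

By Geršgorin's theorem, every eigenvalue of $W$ other than $1$ lies in the open unit disk. If the network is strongly connected, then $1$ has algebraic multiplicity at most one, by the theorems of Wielandt and Perron–Frobenius. As in [4], the *convergence rate* is

$$
r(W)=-\log\max\{|\lambda|:\lambda\ne1\text{ is an eigenvalue of }W\}\ \ge\ -\log\rho(W).
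$$

**Definition 1.** A *signing* of a real square matrix $A$ is a matrix $\hat A$ obtained by changing the signs of some off-diagonal entries.

Thus a signing of $W$ chooses $(+/+)$, $(-/-)$ or $(+/-)$ for each mutual interaction, and $(+/0)$ or $(-/0)$ for each unilateral one. It preserves the strengths and the self-confidence.

### B. Matrix power series

We use a matrix form of a classical weighted convolution algebra. Put $\omega_\ell=\ell+1$. For $X=\sum_{\ell\ge0}X[\ell]z^\ell$ with real matrix coefficients, define

$$
\langle X,Y\rangle=\sum_\ell\omega_\ell^2\operatorname{tr}\big(X[\ell]^TY[\ell]\big),\qquad \|X\|_2^2=\langle X,X\rangle .
$$

A *series* means such an $X$ with $\|X\|_2<\infty$. We also set

$$
\mathsf c(X)=\sum_\ell\omega_\ell^2X[\ell]^TX[\ell],\qquad \mathsf r(X)=\mathsf c(X^T),\qquad
\|X\|=\max\Big\{\sup_{|v|=1}\|Xv\|_2,\ \sup_{|v|=1}\|v^TX\|_2\Big\}.
$$

For constant matrices, $\|\cdot\|_2$ and $\|\cdot\|$ are the Frobenius and spectral norms. In general $\|X\|^2=\max\{\|\mathsf c(X)\|,\|\mathsf r(X)\|\}$. Both norms are complete and invariant under transposition. Multiplication by $z$ increases either norm by a factor of at most $2$. Multiplication on either side by a constant matrix $K$ increases it by a factor of at most $\|K\|$.

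### C. Some basic lemmas

**Lemma 1.** For series of compatible sizes,

$$
\|XY\|_2\le3\min\{\|X\|\|Y\|_2,\ \|X\|_2\|Y\|\},\qquad \|XY\|\le3\|X\|\|Y\|. \tag{2}
$$

Define the series $X\star L$ by requiring $\langle X\star L,Y\rangle=\langle X,YL\rangle$ for all $Y$. Then

$$
\|X\star L\|_2\le3\min\{\|X\|_2\|L\|,\ \|X\|\|L\|_2\}. \tag{3}
$$

*Proof.* We have $\omega_{a+b}\le\omega_a\omega_b(\omega_a^{-1}+\omega_b^{-1})$ and $\sum_{a+b=\ell}(\omega_a^{-1}+\omega_b^{-1})^2\le4\pi^2/6<9$. By Cauchy–Schwarz,

$$
\|XY\|_2^2\le9\sum_{a,b}\omega_a^2\omega_b^2\|X[a]Y[b]\|_2^2=9\operatorname{tr}\big(\mathsf c(X)\mathsf r(Y)\big).
$$

This proves the first part of (2). Applying it to $X(Yv)$ and $(v^TX)Y$ proves the second part. Duality gives the first bound in (3).

For the remaining bound, the identity $\omega_{a+b}=\omega_a+b$ gives

$$
\omega_a(X\star L)[a]=\sum_b\omega_{a+b}X[a+b]L[b]^T+\frac1{\omega_a}\sum_b\omega_{a+b}X[a+b]\,bL[b]^T .
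$$

As a sequence in $a$, the first term has $\ell^2$ norm at most

$$
\sum_b\|XL[b]^T\|_2\le\|X\|\sum_b\|L[b]\|_2\le\frac{\pi}{\sqrt6}\|X\|\|L\|_2 .
$$

The sum in the second term is a block row of spectral norm at most $\|X\|$ times a block column of Frobenius norm at most $\|L\|_2$. Hence the second term obeys the same bound, and $2\pi/\sqrt6<3$. ∎

The following rules are immediate from the definition. The operation $\star$ is bilinear, and $X\star(YL)=(X\star L)\star Y$. For constant $K$, we have $(KX)\star L=K(X\star L)$ and $X\star K=XK^T$. In particular, column $p$ of $X\star L$ is $X\star(e_p^TL)$.

Our main external tool is the higher-rank form of the Kadison–Singer theorem of [11], due to Cohen and to Brändén.

**Lemma 2** (see [12, Theorem 6.1 and Theorem 1.4]). Let $Q_p$ be finitely many independent random positive semidefinite matrices, each with finite support. Suppose that $\|\sum_p\mathbb EQ_p\|\le1$ and $\mathbb E\operatorname{tr}Q_p\le\theta$ for all $p$. Then some outcome satisfies $\|\sum_pQ_p\|\le(1+\sqrt\theta)^2$.

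The usual hypothesis $\sum_p\mathbb EQ_p=I$ is recovered by adding deterministic summands of small trace. We apply Lemma 2 in the following form, whose second part is a rounding statement in the spirit of Beck and Fiala [13].

**Lemma 3.** Let $\xi$ be a matrix of independent uniform signs, with rows $\xi_p$. Given at most two requirements of each of the following two kinds, some outcome of $\xi$ meets them all.

(i) Let $B$ be a real matrix of the size of $\xi$, and let $Y$ be a series. Let $D_p$ be diagonal matrices with $(D_p)_{jj}\ge|B_{pj}|$, and put $\Lambda=(\sum_pD_p^2)^{1/2}$. The requirement is

$$
\|(\xi\circ B)Y\|\le4\max\Big\{\|\Lambda Y\|,\ \max_p\|D_pY\|_2\Big\}.
$$

(ii) Let $y_{ip}\ge0$ be finitely many functions of $\xi_p$. Let $\delta_i>0$ satisfy $\sum_i\delta_i^{-2}\,\mathbb Ey_{ip}\le1$ for every $p$. The requirement is

$$
\Big(\sum_py_{ip}\Big)^{1/2}\le4\Big(\sum_p\mathbb Ey_{ip}\Big)^{1/2}+4\delta_i\quad\text{for all }i.
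$$

*Proof.* In (i), we may assume that the maximum is nonzero and scale it to $1$. Let $U_p$ be row $p$ of $U=(\xi\circ B)Y$. It lies in the finite-dimensional Hilbert space spanned by the rows of $Y$. Associate with $p$ the two matrices $\mathsf c(U_p)$ and $U_p\otimes U_p$, the latter acting on that space.

Each has expected trace at most $\|D_pY\|_2^2\le1$. The sums over $p$ of their expectations have norms at most $\|\mathsf c(\Lambda Y)\|\le1$ and $\|\mathsf r(\Lambda Y)\|\le1$. Their actual sums have norms $\|\mathsf c(U)\|$ and $\|\mathsf r(U)\|$, because $\mathsf r(U)$ is the Gram matrix of the $U_p$.

In (ii), associate with $p$ the matrix $\operatorname{diag}_i\big(y_{ip}/(\delta_i^2+\sum_q\mathbb Ey_{iq})\big)$. Its expected trace is at most $1$, and the sum of the expectations has norm at most $1$.

Let $Q_p$ be the direct sum of the at most six matrices associated with $p$. Lemma 2 applies with $\theta=6$, and $(1+\sqrt6)^2<16$. ∎

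## III. Problem setup

Define the *optimal rate* and the *mixture rate* by

$$
r^*=\max_{\hat W}r(\hat W),\qquad r_0=-\tfrac12\log\rho(W\circ W),
$$

where $\hat W$ ranges over the signings of $W$. Both depend only on the strengths and on $d$.

The rate $r_0$ has a simple meaning. If all signs are redrawn independently and uniformly at every time step, then $\mathbb Ex_i(\ell+1)^2=\sum_jW_{ij}^2\,\mathbb Ex_j(\ell)^2$. So $r_0$ is the root-mean-square rate of a mixture that is constantly reshuffled. On the networks of [4] with Gaussian interactions, the row sums of $W\circ W$ concentrate, and $r_0$ agrees with the formula of [4, Theorem 1] up to $o(1)$.

We ask whether one *fixed* assignment can always come close to $r_0$. The next example shows why the existing methods do not decide this.

**Example 1.** In both networks below, everyone listens to exactly $k>d$ others with unit strength. Thus $r_0=\frac12\log k+o(1)$ as $k\to\infty$ with $d$ fixed.

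(1) Take many disjoint cliques of size $k+1$ and choose the signs at random. As the number of cliques grows, with probability tending to one some clique has only mistrust. It contributes the eigenvalue $(d-k)/(d+k)$, so $r\le\log\frac{k+d}{k-d}$, which is close to $0$.

(2) Take layers $U_0,\dots,U_m$ with $|U_a|=k^{a+1}$ and $m\ge1$. For $a<m$, the members of $U_a$ listen to disjoint $k$-subsets of $U_{a+1}$. Every member of $U_m$ listens to all of $U_0$. Suppose that $\|\Delta^{-1}\hat W\Delta\|=\nu/(d+k)$ for a signing $\hat W$ and $\Delta=\operatorname{diag}_i(\sqrt{u_i})$. The row norms and the column norms give, respectively,

$$
\sum_{U_m}u_i\le\nu^{2m}\sum_{U_0}u_i,\qquad \sum_{U_0}u_i\sum_{U_m}u_i^{-1}\le k\nu^2 .
$$

By Cauchy–Schwarz, $k^{2m+2}\le k\nu^{2m+2}$, so $\nu\ge k^{1-1/(2m+2)}$. For large $k$ and $m\gg\log k$, every diagonally rescaled spectral norm of every signing is therefore at least $1-o(1)$.

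## IV. Main results

### A. Arbitrary interaction networks

**Theorem 1.** Every real square matrix $A$ has a signing $\hat A$ with

$$
\rho(\hat A)\le2\cdot10^4\sqrt{\rho(A\circ A)} .
$$

Consequently, $r^*\ge r_0-10$ for every system (1).

*Proof.* We sort the indices into levels and build the resolvent $(I-z\hat A)^{-1}$ one level at a time. The number of levels is unbounded, so the main task is to keep the errors from accumulating. Throughout, $\varepsilon=10^{-4}$.

**(1). Normalization and duality.**

Fix $\lambda>\rho(A\circ A)$. The vectors $u=(\lambda I-A\circ A)^{-1}\mathbf 1$ and $v=(\lambda I-(A\circ A)^T)^{-1}\mathbf 1$ are positive. They satisfy $(A\circ A)u\le\lambda u$ and $v^T(A\circ A)\le\lambda v^T$. Replace $A$ by

$$
\frac{\varepsilon}{2\sqrt\lambda}\operatorname{diag}_i(u_i)^{-1/2}A\operatorname{diag}_i(u_i)^{1/2},
$$

an operation that commutes with signing. Let $\pi_i\ge1$ be proportional to $u_iv_i$. The new entries satisfy $\sum_ja_{ij}^2\le\varepsilon^2/4$ and $\sum_i\pi_ia_{ij}^2\le\varepsilon^2\pi_j/4$. With the *level* $h(i)=\lfloor\log_4\pi_i\rfloor$, it follows that

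$$
\sum_ja_{ij}^2\le\varepsilon^2\ \text{ for all }i,\qquad \sum_i4^{h(i)}a_{ij}^2\le\varepsilon^24^{h(j)}\ \text{ for all }j. \tag{4}
$$

It suffices to find a signing with $\rho(\hat A)<1$ under (4). The original matrix then has a signing of spectral radius below $2\sqrt\lambda/\varepsilon$. Since there are finitely many signings, we may let $\lambda$ decrease to its lower limit.

Let $V_t=\{i:h(i)=t\}$, and let $I_t$ be the diagonal projection onto $V_t$. Define the diagonal matrices

$$
\Pi=\operatorname{diag}_j(2^{h(j)}),\qquad D_i=\operatorname{diag}_j(|a_{ij}|),\qquad \Lambda_t=\Big(\sum_{p\in V_t}D_p^2\Big)^{1/2},
$$

$$
E_t=\varepsilon^{-2}\operatorname{diag}_j\Big(\sum_{p\in V_t}a_{jp}^2\Big),\qquad F_t=I+\sum_{s\ge t}E_s .
$$

By (4), we have $0\le E_t\le I\le F_t\le2I$, and every series $Y$ with $n$ rows satisfies

$$
\sum_i4^{h(i)}\|D_iY\|_2^2\le\varepsilon^2\|\Pi Y\|_2^2,\qquad \|\Lambda_tY\|\le\varepsilon2^{-t}\|\Pi Y\|. \tag{5}
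$$

Put $X^\dagger=\Pi^{-1}X^T\Pi$. This is an involution that reverses products and fixes each $I_t$. Passing from $A$ to $A^\dagger$ interchanges the two conditions in (4), so $A^\dagger$ satisfies (4) with the same levels. A prime will mark an object built from $(A^\dagger,\hat A^\dagger)$ in place of $(A,\hat A)$.

**(2). The induction hypothesis.**

Let $R_t$ be the formal power series inverse of the principal submatrix of $I-z\hat A$ on the levels below $t$, padded with zeros. Thus $R_0=0$. Put

$$
C_t=(I+zR_t\hat A)I_t,\qquad L_t=I_t(I+z\hat AR_t),\qquad M_t=zI_t\hat AC_t,\qquad G_t=I_t+\sum_{m\ge1}M_t^m .
$$

These involve only entries of $\hat A$ whose two indices have level at most $t$. The Schur complement formula reads

$$
R_{t+1}=R_t+C_tG_tL_t. \tag{6}
$$

Moreover, $R_t'=R_t^\dagger$, $C_t'=L_t^\dagger$, $G_t'=G_t^T$ and $L_t'=C_t^\dagger=2^{-t}(\Pi C_t)^T$.

For an index $i$, which we suppress in the notation, define

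$$
X_s=D_iR_s,\qquad H_s=X_sF_{s+1},
$$

$$
\alpha_s=\|D_iC_s\|_2,\qquad \eta_s=\|X_sE_s^{1/2}\|_2,\qquad \gamma_s=\|H_s\star L_s\|_2 .
$$

Call level $s$ *good* if the following inequalities and their primed versions hold, the last two for every $i$ with $h(i)\ge s$:

$$
\|L_s\|\le2,\qquad\|G_s\|\le2, \tag{7}
$$

$$
\alpha_s\le\|D_iI_s\|_2+8\varepsilon\eta_s+\varepsilon2^{s-h(i)}, \tag{8}
$$

$$
\gamma_s\le288\varepsilon\sum_{q<s}2^{q-s}\|H_s\star L_q\|_2+432\varepsilon2^{s-h(i)}. \tag{9}
$$

Assume that the signs with both indices below level $t$ have been chosen and that all levels $s<t$ are good. We will make level $t$ good.

The primed version of (7), together with (2) and (6), gives

$$
\|\Pi C_s\|\le2^{s+1}\quad(s<t),\qquad \|\Pi R_t\|\le\sum_{s<t}9\cdot2^{s+1}\cdot2\cdot2\le72\cdot2^t. \tag{10}
$$

**(3). The errors do not accumulate.**

We claim that

$$
\|D_iR_t\|_2\le\tfrac18\qquad\text{whenever }h(i)\ge t. \tag{11}
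$$

Fix such an $i$. Let $\alpha,\eta,\gamma$ be the Euclidean norms of the sequences $(\alpha_s),(\eta_s),(\gamma_s)$ over $0\le s<t$. Since $\sum_s\|D_iI_s\|_2^2\le\varepsilon^2$, inequality (8) gives

$$
\alpha\le2\varepsilon+8\varepsilon\eta\le8\varepsilon(1+\eta). \tag{12}
$$

For $s<t$, put $Y_s=D_iC_sG_s$. By (6) and (2),

$$
X_{s+1}=X_s+Y_sL_s,\qquad\|Y_s\|_2\le6\alpha_s,\qquad\|Y_sL_s\|_2\le36\alpha_s .
$$

Hence $H_{s+1}-H_s=Y_sL_sF_{s+1}-X_{s+1}E_{s+1}$ has $\|\cdot\|_2$ norm at most $72\alpha_s+\eta_{s+1}$. For $q<s<t$, telescoping and (3) give

$$
\|H_s\star L_q\|_2\le\gamma_q+6\sum_{q\le m<s}(72\alpha_m+\eta_{m+1}).
$$

Insert this in (9) and use $\sum_{q\le m}2^{q-s}\le2\cdot2^{m-s}$. We obtain

$$
\gamma_s\le288\varepsilon\sum_{m<s}2^{m-s}\big(\gamma_m+864\alpha_m+12\eta_{m+1}\big)+432\varepsilon2^{s-h(i)} .
$$

Convolution with $(2^{-j})_{j\ge1}$ is a contraction on $\ell^2$. Therefore $\gamma\le288\varepsilon(\gamma+864\alpha+12\eta)+432\varepsilon$. By (12), $864\alpha\le0.7(1+\eta)$. It follows that $(1-288\varepsilon)\gamma\le3700\varepsilon(1+\eta)$, and so

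$$
\gamma\le4000\varepsilon(1+\eta). \tag{13}
$$

Now consider the energy $\Psi_s=\|X_sF_s^{1/2}\|_2^2$, for which $\Psi_0=0$. Expanding the square gives

$$
\begin{aligned}
\Psi_{s+1}&=\Psi_s-\eta_s^2+2\langle H_s\star L_s,Y_s\rangle+\|Y_sL_sF_{s+1}^{1/2}\|_2^2\\
&\le\Psi_s-\eta_s^2+12\alpha_s\gamma_s+2592\alpha_s^2 .
\end{aligned}
$$

Sum over $s<t$ and apply (12) and (13):

$$
\Psi_t+\eta^2\le12\alpha\gamma+2592\alpha^2\le5.5\cdot10^5\varepsilon^2(1+\eta)^2\le0.011(1+\eta^2).
$$

Thus $\|X_t\|_2^2\le\Psi_t\le0.011<1/64$, which proves (11). The induction hypothesis is symmetric under $\dagger$, so the primed versions of (10) and (11) also hold.

**(4). Three requirements on the rows of level $t$.**

Let $B$ consist of the entries $a_{pj}$ with $p\in V_t$, $h(j)\le t$ and $j\neq p$, with zeros elsewhere. Give these entries independent uniform signs $\xi$. Below, $p$ ranges over $V_t$ and $i$ over the indices with $h(i)\ge t$.

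We have $L_t=I_t+N$, where $N=(\xi\circ B)zR_t$. The row $N_p$ depends only on the signs $\xi_{pj}$ with $h(j)<t$. By (11),

$$
\mathbb E\|N_p\|_2^2=\|zD_pR_t\|_2^2\le\tfrac1{16}. \tag{14}
$$

*First requirement.* Use Lemma 3(i) with $Y=zR_t$. By (5) and (10), $\|\Lambda_tY\|\le144\varepsilon<\frac14$. In view of (14), the requirement gives $\|N\|\le1$, and hence $\|L_t\|\le2$.

*Second requirement.* We have $C_t'=I_t+N^\dagger$, where $N^\dagger=zR_t'\hat A^\dagger I_t$. Column $p$ of $N^\dagger$ is $2^t\Pi^{-1}N_p^T$, so $y_{ip}=\|D_i'N^\dagger e_p\|_2^2$ depends only on $\xi_p$. The primed version of (5) gives

$$
\sum_i4^{h(i)-t}y_{ip}\le\varepsilon^2\|N_p\|_2^2 .
$$

By (14), Lemma 3(ii) applies with $\delta_i=\frac14\varepsilon2^{t-h(i)}$. Orthogonality of the signs gives

$$
\sum_p\mathbb Ey_{ip}=\sum_{p,j}(A^\dagger)_{jp}^2\|zX_t'e_j\|_2^2\le4\varepsilon^2(\eta_t')^2 .
$$

This requirement therefore implies the primed version of (8) at level $t$.

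*Third requirement.* Since $H_tI_t=0$, we have $\gamma_t^2=\sum_py_{ip}$, where now

$$
y_{ip}=\|H_t\star N_p\|_2^2=\big\|D_i\big((R_tF_{t+1})\star N_p\big)\big\|_2^2 .
$$

By (5), (3) and (10),

$$
\sum_i4^{h(i)-t}y_{ip}\le\varepsilon^24^{-t}\|(\Pi R_tF_{t+1})\star N_p\|_2^2\le(432\varepsilon)^2\|N_p\|_2^2 .
$$

So Lemma 3(ii) applies with $\delta_i=108\varepsilon2^{t-h(i)}$. For $q<t$, the bounds (2), (5), (7) and (10) give $\|z\Lambda_tC_qG_q\|\le24\varepsilon2^{q-t}$. By orthogonality of the signs, (6) and (3),

$$
\begin{aligned}
\Big(\sum_p\mathbb Ey_{ip}\Big)^{1/2}=\|H_t\star(z\Lambda_tR_t)\|_2
&\le\sum_{q<t}\|(H_t\star L_q)\star(z\Lambda_tC_qG_q)\|_2\\
&\le72\varepsilon\sum_{q<t}2^{q-t}\|H_t\star L_q\|_2 .
\end{aligned}
$$

This requirement therefore implies (9) at level $t$.

**(5). Completing level $t$.**

First apply Lemma 3 to the three requirements of step (4) for $A^\dagger$. They involve only the signs of the entries $a_{jp}$ with $h(j)<t=h(p)$, and we fix these signs. This determines $C_t$. It also gives $\|L_t'\|\le2$, inequality (8), and the primed version of (9), all at level $t$.

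In particular, $\|\Pi C_t\|\le2^{t+1}$. For $p\in V_t$, inequality (11) with $i=p$ gives $\eta_t\le\frac18$, so (8) gives $\|D_pC_t\|_2\le3\varepsilon$.

Next apply Lemma 3 to the three requirements for $A$, together with a fourth requirement of kind (i) with $Y=zC_t$. This fixes all remaining signs up to level $t$. The first three requirements give $\|L_t\|\le2$, inequality (9), and the primed version of (8). For the fourth, we have $\|\Lambda_tY\|\le4\varepsilon$ and $\|D_pY\|_2\le6\varepsilon$. Since

$$
M_t=(\xi\circ B)zC_t+z\operatorname{diag}_j(a_{jj})I_t,
$$

we get $\|M_t\|\le24\varepsilon+2\varepsilon<\frac16$. By (2),

$$
\|G_t'\|=\|G_t\|\le1+\sum_{m\ge1}3^{m-1}6^{-m}<2 .
$$

Thus level $t$ is good.

After the last level, (6) shows that $\sum_\ell z^\ell\hat A^\ell$ has finite norm. Hence $\hat A^\ell\to0$, and $\rho(\hat A)<1$. The statement about rates follows from $\log(2\cdot10^4)<10$. ∎

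**Corollary 1.** The following statements hold for every $n$.

(i) Suppose that everyone listens to at least $k$ others, all nonzero strengths lie in $[1,\kappa]$, and $d\le\kappa$. Then $r^*\ge\frac12\log(k/\kappa)-10$.

(ii) Suppose that all interactions are mutual with unit strength, and that individual $i$ has $k_i\ge1$ neighbors. Then

$$
r^*\ge-\frac12\log\Big(\max_i\frac{d^2}{(d+k_i)^2}+\max_{S_{ij}\ne0}\frac1{\sqrt{k_ik_j}}\Big)-10 .
$$

(iii) Every square zero-one matrix $A$ has a signing of spectral radius at most $2\cdot10^4\sqrt{\rho(A)}$. This is at most $2\cdot10^4\sqrt k$ if each row has at most $k$ ones.

*Proof.* In (i), each row sum of $W\circ W$ is at most $\max_{i,j}|W_{ij}|\le\kappa/k$.

In (ii), $W\circ W$ is similar to the symmetric matrix with diagonal entries $d^2/(d+k_i)^2$ and off-diagonal entries $|S_{ij}|/((d+k_i)(d+k_j))$. The bound follows because the matrix $(|S_{ij}|/\sqrt{k_ik_j})$ has norm $1$.

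In (iii), $A\circ A=A$. ∎

**Remark 1.** The constant has not been optimized, and it makes the bounds informative only for very large neighborhoods. The point of Theorem 1 is that the loss is independent of the population size, the topology and the strengths.

### B. Random interaction networks

We now take the strengths from the random mixture network of [4]. Each pair interacts independently with a fixed probability $P\in(0,1]$. The strengths of the interacting ordered pairs are independent copies of $|Z|$. The signs may be chosen after all strengths have been seen.

**Theorem 2.** Suppose that $Z$ has a bounded density and $\mathbb EZ^4<\infty$. There is a constant $K_0$, depending only on $P$, $d$ and the law of $Z$, such that with probability tending to one,

$$
\tfrac12\log n-K_0\le r_0-10\le r^*\le\tfrac12\log n+K_0 .
$$

*Proof.* We write $K\ge1$ for constants that depend only on $P$, $d$ and the law of $Z$. Put $m=\lfloor P^2n/4\rfloor$. With probability tending to one, every two individuals have at least $2m$ common neighbors. Fix such a graph. Let $\mathcal N_i$ be its neighborhoods, $k_i=|\mathcal N_i|$ and $\bar k=\sum_ik_i$.

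Let $u_i=(u_{ij})_{j\in\mathcal N_i}$ be the strengths in row $i$. For a suitable $K$, the event

$$
\Omega=\Big\{\sum_{i,j}u_{ij}^4\le Kn^2,\quad \min_i|u_i|_1\ge n/K\Big\}
$$

has probability tending to one, uniformly in the graph, by the law of large numbers and Chernoff's bound. On $\Omega$, we have $\rho(W\circ W)\le(\sum_{i,j}W_{ij}^4)^{1/2}\le K/n$. Together with Theorem 1, this proves the first two inequalities. We prove the last one in three steps.

**(1). Reduction to Gaussian weights.**

Fix signs $s_{ij}$, and put $w_{ij}=u_{ij}/(d+|u_i|_1)$. Then

$$
(Wv)(i)=v(i)+w_i^TT_iv,\qquad T_iv=\big(s_{ij}v(j)-v(i)\big)_{j\in\mathcal N_i}. \tag{15}
$$

We use (15) to define $W$ for all real $w$. Let $0<\delta<1$ and $\theta=\delta/\sqrt n$, and write $\det(I-zW)=\sum_\ell c_\ell z^\ell$. Suppose that a system (1) on our graph has $r(W)\ge\log(1/\theta)$. Then all its eigenvalues have modulus at most $\theta$, except possibly a simple eigenvalue $1$. So the event

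$$
\mathcal B=\{|c_{\ell+1}|\le2^n\theta^\ell\text{ for }0\le\ell<m\}
$$

occurs.

The map $u_i\mapsto w_i$ is injective, with Jacobian $d/(d+|u_i|_1)^{k_i+1}$. On $\Omega$, the inequality $y\le e^y$ gives

$$
\prod_i\Big(\frac{d+|u_i|_1}{n}\Big)^{k_i+1}\le\exp\Big(\sum_i(d+|u_i|_1)\Big)\le e^{Kn^2}.
$$

Hence the density of $w$ is at most $e^{Kn^2}n^{\bar k}$ on the image of $\Omega$. On that image we also have $\sum_{i,j}w_{ij}^2\le K$. Let $\mathbb P_g$ be the law under which the $w_{ij}$ are independent centered Gaussians of variance $n^{-2}$. Comparing densities yields

$$
\mathbb P(\Omega\cap\mathcal B)\le e^{Kn^2}\,\mathbb P_g(\mathcal B). \tag{16}
$$

**(2). Krylov distances.**

Work under $\mathbb P_g$. Let $W_0$ be obtained from (15) by setting $w_1=0$. Put $v_\ell=W_0^\ell e_1$, and define

$$
\sigma_i(\ell)=\operatorname{dist}\big(T_iv_\ell,\ \operatorname{span}\{T_iv_a:a<\ell\}\big),\qquad
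\mu_\ell=\min_{i\in\mathcal N_1\cup\{1\}}\sigma_i(\ell),\qquad
\tau_\ell=\frac{\sqrt n\,\mu_{\ell+1}}{\mu_\ell}.
$$

Note that $\mu_0=1$.

Let $\ell<m$, and condition on $v_0,\dots,v_\ell$. For each $j\ne1$, this reveals exactly the products $w_j^TT_jv_a$ with $a<\ell$. The components of the $w_j$ orthogonal to these vectors remain independent Gaussians. Thus the coordinates $v_{\ell+1}(j)$, $j\ne1$, are conditionally independent Gaussians with standard deviations $\sigma_j(\ell)/n$.

Fix $i\in\mathcal N_1\cup\{1\}$ and condition also on $v_{\ell+1}(i)$. At least $2m$ coordinates of $T_iv_{\ell+1}$ are indexed by $\mathcal N_i\cap\mathcal N_1$. They are independent, with standard deviations at least $\mu_\ell/n$. Inside this coordinate space, choose an $m$-dimensional subspace orthogonal to $T_iv_0,\dots,T_iv_\ell$. The projection of $T_iv_{\ell+1}$ onto it has length at most $\sigma_i(\ell+1)$ and density at most $(n/(\sqrt{2\pi}\mu_\ell))^m$.

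The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. A union bound over $i$ therefore gives

$$
\mathbb P_g(\tau_\ell\le y\mid v_0,\dots,v_\ell)\le n\big(y\sqrt{en/m}\big)^m\le(Ky)^m\qquad(y>0).
$$

In particular, the $\mu_\ell$ are almost surely positive, by induction. Integration yields

$$
\mathbb E_g(\tau_\ell^{-b}\mid v_0,\dots,v_\ell)\le2K^m\qquad(0\le b\le m/2). \tag{17}
$$

**(3). The remaining row.**

The matrix determinant lemma gives

$$
\det(I-zW)=\det(I-zW_0)\Big(1-\sum_{\ell\ge0}z^{\ell+1}w_1^TT_1v_\ell\Big).
$$

Given $W_0$ and the products $w_1^TT_1v_a$ for $a<\ell$, the coefficients $c_1,\dots,c_\ell$ are determined. The next coefficient $c_{\ell+1}$ is Gaussian with standard deviation $\sigma_1(\ell)/n\ge\mu_\ell/n$. Hence

$$
\mathbb P_g(\mathcal B\mid W_0)\le\prod_{\ell=0}^{m-1}\frac{2^nn\theta^\ell}{\mu_\ell}
=(2^nn)^m\,\delta^{m(m-1)/2}\prod_{a=0}^{m-2}\tau_a^{-(m-1-a)} .
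$$

A probability is at most its square root. We take the square root of this bound and apply (17) successively for $a=m-2,\dots,0$. This gives $\mathbb P_g(\mathcal B)\le e^{Kn^2}\delta^{m(m-1)/4}$.

Finally, use (16) and sum over the at most $2^{n^2}$ signings:

$$
\mathbb P\big(\Omega\cap\{r^*\ge\tfrac12\log n+\log(1/\delta)\}\big)\le e^{Kn^2}\delta^{m(m-1)/4}.
$$

Here $K$ does not depend on $\delta$. The right side tends to zero for a sufficiently small fixed $\delta$. ∎

**Remark 2.** Han [14] used Arnoldi residuals and a bordering row and column to prove an $e^{-cn^2}$ lower-tail bound for the spectral radius of centered i.i.d. matrices. Steps (2) and (3) use the same general mechanism. Here the constant in the exponent must be large enough to absorb all signings. The matrix also has arbitrary prescribed signs, forced zeros and normalized rows.

**Remark 3.** Take $P=1$, $d=1$, $n=k+1$ and $|Z|$ uniform on $[1,2]$. Theorem 2 then shows that Corollary 1(i) is sharp up to an additive constant. Disjoint copies give examples with arbitrarily large populations. The density assumption in Theorem 2 cannot be dropped, since a complete trust network with unit strengths and $d=1$ reaches consensus in one step.

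## V. Illustrative examples

**Example 2** (Mixing types doubles the rate). Consider any bipartite network with mutual unit strengths in which ordinary individuals have $k$ neighbors and hubs have $k^3$ neighbors. Fix $d$ and let $k\to\infty$. Every signing has the form

$$
\hat W=\begin{bmatrix}aI&S_1/(d+k)\\ S_2/(d+k^3)&bI\end{bmatrix},\qquad a=\frac d{d+k},\quad b=\frac d{d+k^3}.
$$

Corollary 1(ii) gives $r^*\ge\log k-\frac12\log(1+d^2)-10$. Ordinary individuals outnumber hubs, so $S_2$ has a nontrivial kernel and $a$ is always an eigenvalue. Therefore

$$
r^*=\log k+O(1).
$$

Now allow only $(+/+)$ and $(-/-)$, so that $S_2=S_1^T$, or only $(+/-)$, so that $S_2=-S_1^T$. The largest singular value $\sigma$ of $S_1$ satisfies $\sigma^2\ge k^3$. Both roots of

$$
(\lambda-a)(\lambda-b)=\pm\frac{\sigma^2}{(d+k)(d+k^3)}
$$

are eigenvalues of $\hat W$, and each satisfies $|\lambda|+a\ge(1-o(1))k^{-1/2}$. Their sum is $a+b<2$, so at least one differs from $1$. Every such assignment thus has $r\le\frac12\log k+o(1)$.

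**Example 3** (Some loss is necessary). Let $A$ be the adjacency matrix of a directed $4$-cycle with one loop. Its signings have characteristic polynomial $\lambda^4-\lambda^3-1$ or $\lambda^4-\lambda^3+1$. Their spectral radii are approximately $1.380$ and $1.184$, while $\sqrt{\rho(A\circ A)}\approx1.175$. So the constant $2\cdot10^4$ in Theorem 1 cannot be replaced by $1$.

## VI. Conclusion

On every network, some fixed assignment of trust and mistrust has a convergence rate at least that of a constantly reshuffled random mixture, up to an absolute additive constant. The underlying theorem bounds the spectral radius of a signing directly, and it applies where diagonally rescaled spectral norms give no useful estimate. On dense random networks the guarantee is optimal up to an additive constant. On networks with hubs, attaining it can require a mixture of sign-symmetric and $(+/-)$ interactions.

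Several questions remain. We have not determined the best constant in Theorem 1, and our proof gives no efficient algorithm for finding the signs. It is also open whether $r^*=\frac12\log k+O(1)$ for random strengths on every $k$-regular network, including very sparse ones.
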